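# Defeating Memory-Bounded Game-Playing Devices Exactly with Linear Memory

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Stearns [St] proposed measuring a strategy for a repeated game by the number of memory bits a fixed computer needs to play it. He proved that a player with $O(b/\epsilon)$ bits can make the best response to all but an $\epsilon$ fraction of the moves of any $b$-bit opponent. His paper leaves two matters unsettled. It names a stronger kind of defeat, in which only finitely many responses are wrong, but does not achieve it. It also observes that its strategy takes exponential time for each move, and that little is known about the memory needed to win in reasonable time.

In this paper we show that linear memory suffices in both cases. As in [St], the machines are deterministic and see each other's moves. Player I knows the computer of player II and the bound $b$, but not the contents of the $b$ bits. There are two main results.

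1. With $O(b/\epsilon)$ bits, player I can make at most $(1+\epsilon)b+O(1)$ wrong responses **in the entire infinite game**. For matching pennies, the memory is optimal up to a constant factor when $\epsilon$ is fixed, and $b$ wrong responses can be forced.
2. With $O(b)$ bits, player I can make only finitely many wrong responses while taking **$O(t+b)$ steps per move**, where $t$ is the most time the opponent takes for a move. Player I is not told $t$. Here the number of wrong responses is at most $2^{O(b)}$.

The coefficient of $b$ in the memory bounds does not depend on the opponent's computer. The additive constants and the constant in the time bound do.

**Definition 1.1.** A **game** $G$ has finite move sets $M_I$ and $M_{II}$ and a payoff $\pi(a,a')$ for player I. For each $a'\in M_{II}$, fix a move $r(a')\in M_I$ maximizing $\pi(\cdot,a')$. Player I makes a **mistake** in a play $(a,a')$ if $a\ne r(a')$. ■

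To see the difficulty, consider the halving algorithm [BF], [Li]. It follows the majority of those initial memories that are consistent with the play so far, and it makes about $b$ mistakes. To test an initial memory, it must replay the game, including its own wrong moves, since the opponent reacts to them. The mistakes may be exponentially far apart, so the date of each takes about $b$ bits to record. This gives $O(b^2)$ bits in all. The procedure of [St] saves memory by periodically discarding the past, and so it may keep making mistakes forever.

Exact defeat is well understood when states are counted instead of bits [B-P], [Ma]. In particular, a known automaton with $N$ states and an unknown initial state can be defeated with $N^2$ states, by a folklore construction given in [Ma]. For $N=2^b$, that construction uses a transition table of exponential size, and in the present model tables must be paid for. Raju, Ehlers and Topcu [RET] adapt to an unknown automaton in space polynomial in its number of states, which is again exponential in $b$. Chen, Tang and Wang [CTW] study best responses of time-bounded and space-bounded machines to a given strategy. We know of no earlier linear memory bound for either of the two problems above.

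Our player runs two halving algorithms, one on the whole past and one on the recent past. The second may veto moves proposed by the first. Vetoes rarely do harm, for a reason akin to the analysis of short-memory prediction in [SKLV]. Their benefit is to confine each mistake to about $\sqrt b$ possible places. We prove that the resulting histories always have descriptions of $O(b)$ bits that can be decoded in $O(b)$ space. The player keeps such a description and searches for a new one after each mistake.

The decoder recovers past mistakes from rejected hypotheses about the opponent. It selects these by hashing, as in Valiant and Vazirani [VV], and it computes in memory that is already occupied, as in Buhrman et al. [BCKLS]. For the latter we use two devices of Cook and Mertz, unit-vector encoding [CM1] and polynomial interpolation [CM2]. We prove what we need of them.

## 2 The Computer Model

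Logarithms are to base 2. Unless we say otherwise, constants hidden by $O$-notation depend only on $G$. We first recall the model of [St].

**Definition 2.1.** A **game-playing LBA** is a deterministic one-tape Turing machine confined between two endmarkers. Some control states are labeled with moves. In such a state the machine makes that move and receives the simultaneous move of the other player. Its transitions may consult the received move until it moves again. It is **binary** if the squares between the endmarkers hold bits.

An **initialization** consists of a labeled state, tape contents and a head position. Its **size** is the number of squares between the endmarkers. It is **well defined** if the machine always produces a next move, whatever the other player does. ■

Theorem 3.2 and Corollary 3.3 of [St] give a universal binary LBA $\mathcal U$. It simulates any binary LBA $\mathcal A$ with an additive constant in size and a constant factor in time, both depending only on $\mathcal A$. The complexity $B_{\mathcal U}(\sigma)$ of a finite-state strategy $\sigma$ is the least size of an initialization of $\mathcal U$ that plays $\sigma$.

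We need a similar measure for functions and lists. Fix a universal Turing machine which simulates each machine with a constant factor of extra space. Arguments and values are kept on separate read-only and write-only tapes.

**Definition 2.2.** A function is **$S$-simple** if its values have at most $S$ bits and some program of at most $S$ bits computes it in at most $S$ work squares. A list $c_1,\dots,c_k$ is $S$-simple if the function $i\mapsto c_i$ is. The program is then an **$S$-description** of the list. ■

Suppose a fixed algorithm holds $O(S)$ bits of data, uses $O(S)$ squares, and calls a fixed number of $S$-simple functions as subroutines. Then it computes an $O(S)$-simple function. Also, a program can be cut off when it exceeds its space or runs long enough to be in a loop. We can therefore give a function a default value on malformed arguments, at the cost of a constant factor.

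**Lemma 2.3.** Given $S$, $k\le S$, an $S$-description of $c_1,\dots,c_k$, and an item $c_{k+1}$, one can find in $O(S)$ squares the first $S$-description of $c_1,\dots,c_{k+1}$, if there is one.

**Proof.** Try the programs of at most $S$ bits in order, with a cutoff. Compare the outputs of each, one at a time, with those of the given description and with $c_{k+1}$. ■

We next regard the opponent as an automaton. Let $\mathcal A$ be a binary LBA for player II, and let
$$n\ge b+\log(b+2)+n_{\mathcal A},$$
where $n_{\mathcal A}\ge4$ is a sufficiently large constant, at least the length of a description of $\mathcal A$. Each combination of control state, head position and tape of size at most $b$ can be coded in $Q=\{0,1\}^n$, with strings left over. Fix a move $a_0\in M_I$.

If $s\in Q$ codes an initialization, let $\rho(s)$ be the best response to the move it makes. For $1\le\tau\le2^n$, let $\delta_\tau(s,a)$ be the next initialization reached after receiving $a$, provided this takes at most $\tau$ transitions. Otherwise let it be a fixed leftover string. A string $s$ that does not code an initialization is a **sink**, with $\rho(s)=a_0$ and $\delta_\tau(s,a)=s$. A computation of more than $2^n$ transitions between moves is in a loop. Hence $\delta_{2^n}$ describes all well-defined initializations correctly.

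For $0\le\zeta<2^n$, we also define a version with pauses. If $a=\rho(s)$, let $\delta_{\tau,\zeta}(s,a)=\delta_\tau(s,a)$. Otherwise let it be the state reached from $\delta_\tau(s,a)$ by $2^\zeta$ further moves $a_0$ under $\delta_\tau$.

**Lemma 2.4.** There is a constant $C_0$, depending only on $G$, such that $\rho$, $\delta_\tau$ and $\delta_{\tau,\zeta}$ are $C_0n$-simple.

**Proof.** The program holds $\mathcal A,b,n,\tau,\zeta$. Only the pause needs comment. If $\zeta\le n$, simulate it directly. Otherwise apply $a_0$ for $2^n$ moves, which leads onto a cycle, and measure the length $\ell$ of the cycle. Then make $(2^\zeta-2^n)\bmod\ell$ more moves. This residue is found by repeated doubling modulo $\ell$. ■

The constant does not depend on $\zeta$. This will allow a player to calculate the effect of a pause before the pause is over.

**Definition 2.5.** An **$n$-bit automaton**, for $n\ge4$, is a pair of $C_0n$-simple functions $\rho:Q\to M_I$ and $\delta:Q\times M_I\to Q$. The **word** $w(s)$ of a state $s$ is the sequence of moves that makes no mistake against it:
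$$w(s)=\rho(s_1)\rho(s_2)\cdots,\qquad s_1=s,\quad s_{i+1}=\delta(s_i,\rho(s_i)).\qquad ■$$

There are $4^n$ pairs of states, so two words that differ must differ within their first $4^n$ letters. A prefix of at most this length can be held in $O(n)$ bits, as a state and a length.

## 3 Short Descriptions

This section proves the compression theorem on which the main results rest. Picture many small machines listening to the same list of symbols. Each proposes a value for the next symbol, and some drop out after hearing it. We show that the list is simple if correct proposals are about as numerous as survivors.

**Definition 3.1.** Let $\nu\ge4$ and $D=\{0,1\}^\nu$, and write $0$ for the all-zero string. A **chain of width $\nu$** consists of a set $\Sigma\subseteq D$, a list of **symbols** $c_1,\dots,c_k\in\Sigma$, and $\nu$-simple functions
$$I:D\to D,\qquad F_i:D\times\Sigma\to D,\qquad P_i:D\to\Sigma,$$
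with $F_i(0,c)=0$. The index $i$ is an additional argument of $F$ and $P$. For $m\in D$, put
$$x_0(m)=I(m),\qquad x_i(m)=F_i(x_{i-1}(m),c_i).$$
The **live sets** and **witness sets** are
$$L_i=\{m:x_i(m)\ne0\},\qquad W_i=\{m\in L_{i-1}:P_i(x_{i-1}(m))=c_i\}.$$
We require $L_k\ne\emptyset$. ■

**Theorem 3.2.** The list of symbols of a chain of width $\nu$ is $O(\nu)$-simple in each of these cases:

(a) $\Sigma=D$, $k\le\nu/\log\nu$, and $|W_i|\ge|L_i|/\nu$ for all $i$;

(b) $\Sigma=\{1,\dots,K\}$ with $K\le\sqrt\nu$, $k\le\nu$, and $|W_i|\ge|L_i|$ for all $i$.

The proof occupies the rest of the section. We first point to one witness for each symbol, using few bits in all. Put
$$\alpha_i=\lceil\log|L_i|\rceil,\qquad J=\lceil\log\nu\rceil+4,\qquad d_i=\alpha_i+3J.$$
The live sets decrease, so $\nu\ge\alpha_0\ge\dots\ge\alpha_k\ge0$. Given a function $H:D\to\{0,1\}^{\nu+3J}$, the **cell** $[y]$ is the set of $m$ such that $H(m)$ begins with the string $y$. Its **depth** is $|y|$.

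**Lemma 3.3.** In either case of Theorem 3.2, there are an $O(\nu)$-simple $H$, witnesses $m_i\in W_i$, and strings $y_i$ such that:

1. for each $j<i$, $m_i$ is the only member of $L_j$ in its cell of depth $d_j$;
2. $L_{i-1}\cap[y_i]=\{m_i\}$ and $\alpha_{i-1}\le|y_i|\le d_{i-1}$;
3. all the $\alpha_i$ and $y_i$ together have a code of $O(\nu)$ bits, from which any one of them can be recovered in $O(\nu)$ squares.

**Proof.** Let $H$ be a random affine function over the field with $2^{\nu+3J}$ elements. Its values are uniform and pairwise independent. The function and the field are specified by $O(\nu)$ bits.

Let $\beta_i=\lfloor\log|W_i|\rfloor$, and fix $W_i'\subseteq W_i$ of size $2^{\beta_i}$. For $0\le h\le J$, call $m\in W'_i$ **$h$-early** if $H(m)$ begins with $\max(\beta_i-h,0)$ zeros. The expected number of such $m$ is $\min(2^h,2^{\beta_i})$. By Chebyshev's inequality, the probability that there is none is at most $2^{-h}$. The probability that one of them shares its cell of depth $\alpha_{i-1}+2h$ with another member of $L_{i-1}$ is at most
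$$2^h\cdot2^{\alpha_{i-1}}\cdot2^{-\alpha_{i-1}-2h}=2^{-h}.$$
Call $h$ **good for $i$** if neither event occurs. Let $h_i$ be the least good value, or $J$ if there is none. The expectation of $h_i$ is at most $\sum_{h\ge0}2^{1-h}=4$.

Now consider three events.

- $J$ is not good for some $i$. This has probability at most $k2^{1-J}\le1/8$.
- $\sum h_i>16k$. This has probability at most $1/4$.
- For some $j<i$, a $J$-early member of $W_i'$ shares its cell of depth $d_j$ with another member of $L_j$. This has probability at most $k^22^J2^{-3J}\le1/256$.

Fix an $H$ for which none occurs. Let $m_i$ be an $h_i$-early member of $W_i'$, and let $y_i$ be the first $\alpha_{i-1}+2h_i$ bits of $H(m_i)$. Since $m_i$ is also $J$-early, parts 1 and 2 hold.

For part 3, write $\alpha_0$, the differences $\alpha_{i-1}-\alpha_i$ and the $h_i$ in unary. These determine the lengths of the $y_i$. Write each $y_i$ without its leading zeros, in a self-delimiting code. Let $\theta=\log\nu$ in case (a) and $\theta=0$ in case (b). Then $\beta_i\ge\alpha_i-2-\theta$, so the total number of bits remaining in the $y_i$ is at most
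$$\sum_i(\alpha_{i-1}-\beta_i+3h_i)\le\nu+(2+\theta)k+48k=O(\nu).\qquad ■$$

To find the witness in a cell, we use an elimination tournament. In case (a), call each of $0,1,\dots,k$ a **checkpoint**. In case (b), the checkpoints are $k$ and the multiples of $\lceil\log\nu\rceil$ from $0$ to $k$. The interval between consecutive checkpoints is a **block**. In both cases there are $O(\nu/\log\nu)$ blocks.

Write $F_{j,i}(x,z_1,\dots,z_{i-j})$ for the result of applying $F_{j+1},\dots,F_i$ to $x$ with the symbols $z_1,\dots,z_{i-j}$. Write $F^*_{j,i}(x)$ when the true symbols $c_{j+1},\dots,c_i$ are used. For $i=j$, these are the identity.

We define $X(j,y)\in D$ for each checkpoint $j$ and each string $y$ of length $d_j$.

- $X(0,y)$ is $x_0(m)$ for the first $m\in L_0\cap[y]$.
- For consecutive checkpoints $j<j'$, $X(j',y)$ is the first nonzero value of $F^*_{j,j'}(X(j,y'))$ as $y'$ runs in order through the extensions of $y$ of length $d_j$.

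In either clause, the value is $0$ if there is nothing to choose.

**Lemma 3.4.** Let $j<j'$ be consecutive checkpoints and $j<i\le j'$. Exactly one extension $y$ of $y_i$ of length $d_j$ has $F^*_{j,i-1}(X(j,y))\ne0$. For this $y$, the value is $x_{i-1}(m_i)$.

**Proof.** By induction on checkpoints, a nonzero $X(j,y)$ equals $x_j(m)$ for some $m\in L_j\cap[y]$.

Now let $j<i$ be any checkpoint, and let $y$ be the first $d_j$ bits of $H(m_i)$. We claim $X(j,y)=x_j(m_i)$. Since $m_i\in L_j$, the claim for the previous checkpoint shows that $X(j,y)\neq0$; for $j=0$ this is immediate. Part 1 of Lemma 3.3 then gives the claim.

Thus the cell containing $m_i$ gives the stated value. Any other nonzero value would come from a second member of $L_{i-1}\cap[y_i]$, contrary to part 2. ■

Evaluating $X$ by ordinary recursion would take $\nu$ bits at each level. Instead, all levels will share the same registers.

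Choose a prime $q$ with $2\nu^2+2\le q\le4\nu^2+4$, and let $\mathbb F$ be the field of $q$ elements. Cut a member of $D$ into $\mu=\lceil\nu/\lfloor\log\nu\rfloor\rceil$ digits of at most $\lfloor\log\nu\rfloor$ bits, and regard it as a vector in $\mathbb F^\mu$. We use three **long registers**, each holding a vector in $\mathbb F^\mu$. In case (b), we also use **short registers** $Z_1,\dots,Z_{\lceil\log\nu\rceil}$, each holding a vector in $\mathbb F^K$. Together they occupy $O(\nu+\sqrt\nu\log^2\nu)=O(\nu)$ bits.

A routine adds a value to a target **cleanly** if, whatever the registers contain, it performs the addition and leaves every other register as it found it. The next lemma is the interpolation step of Cook and Mertz [CM2], in a form close to that of [Go].

**Lemma 3.5.** Suppose there are routines which cleanly add $\pm x$ and $\pm x'$ to any long register, where $x,x'\in D$. Let $T$ be a register, or a variable those routines do not touch. Let $\varphi$ map $D\times D$ to values for $T$, and be computable in $O(\nu)$ squares. It may depend on the contents of short registers other than $T$. Then $\pm\varphi(x,x')$ can be added cleanly to $T$. This uses $O(\nu)$ scratch squares, of which only $O(\log\nu)$ are retained during calls to the given routines.

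**Proof.** Lagrange interpolation extends each coordinate of $\varphi$ to a polynomial of degree less than $\nu$ in each of $2\mu$ variables. Call the extension $\hat\varphi$. It can be evaluated in $O(\nu)$ squares by summing the Lagrange formula term by term. Its total degree is less than $q-1$.

The values of a one-variable polynomial of degree less than $q-1$ sum to zero over $\mathbb F$. Hence, for all vectors $u,u'$,
$$\sum_{\lambda\ne0}\hat\varphi(\lambda u+x,\ \lambda u'+x')=-\varphi(x,x').$$
Take two long registers $Y,Y'$ other than $T$. For each $\lambda\ne0$, do the following:

1. Multiply $Y$ and $Y'$ by $\lambda$. Add $x$ to $Y$ and $x'$ to $Y'$.
2. Add $\mp\hat\varphi(Y,Y')$ to $T$.
3. Subtract $x$ from $Y$ and $x'$ from $Y'$. Divide both by $\lambda$.

Each pass restores $Y$ and $Y'$, and the identity gives the required change in $T$. During a call, only $\lambda$ and $O(1)$ further bits are retained. ■

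**Proof of Theorem 3.2.** We construct two routines by induction on the checkpoint $j$. Here $j'$ denotes the next checkpoint.

- $\mathrm{ADD}(j,y)$ cleanly adds $\pm X(j,y)$ to a specified long register.
- $\mathrm{APPLY}(j,y,f)$ cleanly adds $\pm f(X(j,y),c_{j+1},\dots,c_{j'})$ to a long register, or to a one-element variable belonging to its caller.

We need three kinds of $f$: the function $F_{j,j'}$, the indicator that $F_{j,j'}$ is nonzero, and the projection onto one of the symbols.

*The routine ADD.* For $j=0$, search $D$ directly. For $\mathrm{ADD}(j',y)$, go through the extensions $y'$ of $y$ of length $d_j$. For each, set a variable to zero and use $\mathrm{APPLY}(j,y',\cdot)$ to add the indicator to it. At the first $y'$ that gives 1, use APPLY with $F_{j,j'}$ on the specified register, and stop.

*The routine APPLY in case (a).* Here $j'=j+1$. By Lemma 3.4, $c_{j+1}=P_{j+1}(X(j,y^*))$ for an extension $y^*$ of $y_{j+1}$ by at most $3J$ bits. We include these bits in the program, at a total cost of $3Jk=O(\nu)$. Use Lemma 3.5 with
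$$x=X(j,y),\qquad x'=X(j,y^*),\qquad\varphi(x,x')=f(x,P_{j+1}(x')).$$

*The routine APPLY in case (b).* Let $\ell=j'-j$, and let $\mathbf e(c)\in\mathbb F^K$ be the unit vector of the symbol $c$. For $1\le i\le\ell$, $x\in D$ and $z\in\Sigma^{i-1}$, put $\bar x=F_{j,j+i-1}(x,z)$. Define $\gamma_i(x,z)$ to be $\mathbf e(P_{j+i}(\bar x))$ if $\bar x\ne0$, and the zero vector otherwise. Let
$$\Gamma_i(z)=\sum_{y'}\gamma_i(X(j,y'),z),$$
where $y'$ runs through the extensions of $y_{j+i}$ of length $d_j$. Lemma 3.4 gives
$$\Gamma_i(c_{j+1},\dots,c_{j+i-1})=\mathbf e(c_{j+i}).\tag{1}$$
Also put $\Gamma_{\ell+1}(z)=f(X(j,y),z)$ for $z\in\Sigma^\ell$. Extend each $\Gamma_i$ to vectors by
$$\tilde\Gamma_i(v_1,\dots,v_{i-1})=\sum_{z\in\Sigma^{i-1}}v_1[z_1]\cdots v_{i-1}[z_{i-1}]\,\Gamma_i(z).$$
This is linear in each argument, and it agrees with $\Gamma_i$ on unit vectors.

Let $T_i=Z_i$ for $i\le\ell$, and let $T_{\ell+1}$ be the target of APPLY. For $0\le h<i\le\ell+1$ and $\sigma=\pm1$, we define a routine $\mathrm{MIX}(h,i,\sigma)$ which cleanly adds to $T_i$ the value
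$$\sigma\,\tilde\Gamma_i\big(\mathbf e(c_{j+1}),\dots,\mathbf e(c_{j+h}),Z_{h+1},\dots,Z_{i-1}\big).$$

For $h=0$ and $i\le\ell$, this value is the sum over $y'$ of $\sigma\varphi(X(j,y'))$, where
$$\varphi(x)=\sum_zZ_1[z_1]\cdots Z_{i-1}[z_{i-1}]\,\gamma_i(x,z).$$
This $\varphi$ can be computed in $O(\nu)$ squares without knowing any true symbol. Add the terms one at a time by Lemma 3.5, ignoring its second argument. For $h=0$ and $i=\ell+1$, there is a single term, with $y$ and $f$ in place of $y'$ and $\gamma_i$.

For $h\ge1$, the routine makes four calls:
$$\mathrm{MIX}(h-1,i,-\sigma);\quad\mathrm{MIX}(h-1,h,+1);\quad\mathrm{MIX}(h-1,i,\sigma);\quad\mathrm{MIX}(h-1,h,-1).$$
By (1), the second call adds $\mathbf e(c_{j+h})$ to $Z_h$, and the fourth removes it. By linearity in argument $h$, the first and third together add the required value to $T_i$. The routine APPLY is $\mathrm{MIX}(\ell,\ell+1,\pm1)$.

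*Output.* To produce $c_i$, set the registers to zero. Call APPLY for the block with $j<i\le j'$, with any $y$ and with the projection onto $c_i$. The program contains the programs for $I,F,P,H$, the code of Lemma 3.3, and $O(\nu)$ further bits.

*Space.* The registers and one scratch area of $O(\nu)$ squares are shared by all calls. At any moment, each block has at most one active ADD and one active APPLY. While the block from $j$ to $j'$ waits for an earlier block, it retains only the following:

A. The suffix by which ADD extends its string. This has $d_j-d_{j'}=\alpha_j-\alpha_{j'}$ bits.

B. The suffix by which $\mathrm{MIX}(0,i,\cdot)$ extends $y_{j+i}$. This has at most $\alpha_j-\alpha_{j'}+3J$ bits.

C. Two bits for each nested call of MIX, telling which of its four calls is in progress. These determine all the parameters of the nested calls, and they take $O(\log\nu)$ bits.

D. The indicator variable, the choice of $f$, signs, register names, and the data of Lemma 3.5. These take $O(\log\nu)$ bits.

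The full strings $y$ are not retained. Each is obtained by appending a retained suffix to the caller's string or to a string coded in the program. The string needed by $\mathrm{ADD}(0,\cdot)$ can therefore be rebuilt in the scratch area.

The differences $\alpha_j-\alpha_{j'}$ sum to at most $\nu$, and there are $O(\nu/\log\nu)$ blocks. The total space is $O(\nu)$. ■

## 4 Procedure for Winning

Fix an $n$-bit automaton and an integer $g$ with $1\le g\le n$. Put
$$\kappa=\lfloor\tfrac12\log n\rfloor,\qquad K=2^\kappa,\qquad\ell=\lceil n/\kappa\rceil,\qquad\Lambda=(g+1)\ell.$$
In this section we describe the procedure without regard to its memory.

The play is divided into **trials**. A trial ends with its first mistake, and the next begins with the following move. Consecutive trials are grouped into **segments** of $\Lambda$ trials each.

Suppose a trial begins with the opponent in state $s$ and ends at its $e$-th move. Player I has then played a string $ua$ of length $e$, while $w(s)$ begins with $ua'$ for some $a'\ne a$. We keep this notation for a finished trial throughout. The **record** of the trial is $(v,e,a)$, where $v$ is the first state whose word begins with $ua'$. The record determines $u$, $a$ and $a'$.

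A state $p$ **passes** this record if $w(p)$ begins with $ua'$. Its **successor** is then the state reached from $p$ by the moves $ua$. A state passes a list of records if it passes the first, its successor passes the second, and so on. The last state so obtained is its **current state**.

At the start of a trial, let $V$ be the set of states that pass the list of all records so far. Let $U$ be the set of states that pass the list of records of the present segment. Thus $U=Q$ when a segment begins. If $V$ is nonempty, so is $U$. For a string of moves $u$, let $V(u)$ be the set of members of $V$ whose current state has a word beginning with $u$. Define $U(u)$ in the same way.

**Definition 4.1.** A string $u$ is **heavy** if $|U(u)|>|U|/K$. The **favorite** after $u$ is the first move $a$ maximizing $|U(ua)|$. A move $a$ is **allowed** after $u$ if it is the favorite or if $ua$ is heavy. ■

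The procedure is the following rule.

> Having played $u$ without a mistake in the present trial, play the first allowed move $a$ that maximizes $|V(ua)|$ among the allowed moves.

A **history** is a finite list of the first records that the procedure produces against some initial state. A finished trial is **ordinary** if the right move $a'$ was allowed after $u$. Otherwise it is a **surprise**.

**Lemma 4.2.** A history has at most $n+n/g+\ell\le3n$ records.

**Proof.** A trial replaces $V$ by $V(ua')$. Within a segment, it replaces $U$ by $U(ua')$. Both are nonempty, because the opponent's true state passes every record.

In an ordinary trial, $V(ua)$ is disjoint from $V(ua')$ and at least as large, so $V$ is at least halved. There are thus at most $n$ ordinary trials.

In a surprise, $ua'$ is not heavy, so $|U(ua')|\le|U|/K$. There are thus at most $\ell$ surprises in a segment. A complete segment therefore has at least $g\ell$ ordinary trials, and there are at most $n/(g\ell)$ complete segments. Including the last incomplete segment, there are at most $n/g+\ell$ surprises. ■

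**Lemma 4.3.** If $U\ne\emptyset$, there is a state $h$ such that the procedure follows $w(h)$ until the trial ends.

**Proof.** Consider the infinite sequence the rule would play if no mistake occurred. If $U(u)\ne\emptyset$ and $a$ is allowed after $u$, then $U(ua)\ne\emptyset$. So the sets $U(u)$ along this sequence are nested, finite and nonempty. Let $h$ be the current state of a common member. ■

We call $h$ a **guide**. It follows that $e\le4^n$ in every record of a history, so a record has $O(n)$ bits.

The next lemma is the reason for restricting the allowed moves. An **exit** of a state $s$ is a pair $(e,a)$, with $e\le4^n$, that has two properties. First, $a$ differs from letter $e$ of $w(s)$. Second, if $u$ is the first $e-1$ letters of $w(s)$, then each letter of $ua$ is allowed after those preceding it. The exits depend on $s$ and the records of the present segment, but not on $V$.

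**Lemma 4.4.** Consider a finished trial of a history, begun in state $s$.

1. $|U(ua)|\ge|U(ua')|/K$.
2. If the trial is ordinary, then $|V(ua)|\ge|V(ua')|$. If it is a surprise, then $e$ is the first position at which $w(s)$ has a letter that is not allowed.
3. The pair $(e,a)$ is an exit of $s$, and $s$ has at most $K$ exits.

**Proof.** If $a$ is the favorite, then $|U(ua)|\ge|U(ua')|$. Otherwise $|U(ua)|>|U|/K$. This proves part 1. Part 2 and the first claim of part 3 follow from the rule.

Distinct exits give strings $ua$ of which neither is a prefix of the other. Their sets $U(ua)$ are disjoint, so at most $K-1$ of these strings are heavy.

Suppose an exit gives a string $ua$ that is not heavy. Then $a$ is the favorite after $u$, so no one-letter extension of $u$ is heavy. Hence $a$ is the only allowed move after $u$. It follows that $e$ is the first position at which $w(s)$ has a letter that is not allowed. This determines both $e$ and $a$, so there is at most one such exit. ■

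## 5 Memory Needs of the Procedure

We apply Theorem 3.2 twice. Case (a) compresses a segment. The compressed segment then becomes part of each value $x_i(m)$ in a second chain, to which case (b) applies.

In both chains, tuples are padded to length $\nu$ and marked by a leading 1, so that they differ from $0$. A state is identified with a padded member of $D$, and $I(m)=0$ for all other $m\in D$.

**Lemma 5.1.** There is a constant $C_1$ such that, with $S_1=C_1gn$, every initial part of every segment of a history is $S_1$-simple.

**Proof.** Let the records in question be $c_1,\dots,c_k$, where $k\le\Lambda$. Let $s_0$ be the opponent's state at the start of the segment. We take these records as the symbols of a chain of width $\nu=Cgn$, with $\Sigma=D$.

- $I(p)=(s_0,p)$.
- $F_i((s,p),c)$ is the pair of successors if both $s$ and $p$ pass $c$. Otherwise it is $0$.
- $P_i(s,p)$ is the record that results when $w(p)$ is played against $s$. A default value is used if $w(p)=w(s)$.

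These functions are $\nu$-simple if $C$ is large enough. In the notation of trial $i$, we have $L_i=U(ua')\ne\emptyset$ and $W_i\supseteq U(ua)$. By Lemma 4.4, $|W_i|\ge|L_i|/K\ge|L_i|/\nu$.

Finally, $\Lambda\le16gn/\log n$ and $\log\nu\le(2+\log C)\log n$. So $k\le\nu/\log\nu$ for large $C$, and Theorem 3.2(a) applies. ■

**Lemma 5.2.** There is a constant $C_2$ such that, with $S_2=C_2gn$, every history is $S_2$-simple.

**Proof.** Let the history have $k\le3n$ records, and let $s_i$ be the opponent's state after $i$ trials. Consider those of the first $i$ records that belong to the same segment as trial $i+1$. Let $\Delta_i$ be the first $S_1$-description of this list, which exists by Lemma 5.1. The list is empty when $\Lambda$ divides $i$.

Suppose trial $i$ ends by the exit $(e_i,a_i)$. Let $c_i$ be the rank of this pair among the exits of $s_{i-1}$. By Lemma 4.4, $c_i\in\{1,\dots,K\}$.

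From $i$, $s_{i-1}$, $\Delta_{i-1}$ and $c_i$, we can compute record $i$, $s_i$ and $\Delta_i$ in $O(gn)$ squares. Any count $|U(u)|$ is found by running the states, one at a time, through the records supplied by $\Delta_{i-1}$. The counts tell which moves are allowed, so we can find the exit of rank $c_i$. This gives the record and $s_i$. Lemma 2.3 then gives $\Delta_i$, unless the segment has ended and the list is empty. We call this computation **step $i$**.

Now form a chain of width $\nu=Cgn$ with the symbols $c_i$.

- $I(p)=(s_0,\Delta_0,p)$.
- $F_i((s,\Delta,p),c)$ performs step $i$ on $s,\Delta,c$. If $p$ passes the resulting record, the value consists of the new $s$, the new $\Delta$, and the successor of $p$. Otherwise it is $0$.
- The program for $P$ contains each wrong move $a_i$, and a bit telling whether trial $i$ was ordinary. These take $O(n)$ bits. For an ordinary trial, $P_i(s,\Delta,p)$ finds the first position $e$ at which $w(p)$ and $w(s)$ differ. For a surprise, it finds the first position $e$ at which $w(s)$ has a letter that is not allowed. It returns the rank of $(e,a_i)$ among the exits of $s$.

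When a computation fails, $F_i$ returns $0$ and $P_i$ returns $1$. For large $C$, the functions are $\nu$-simple, $k\le\nu$, and $K\le\sqrt\nu$.

In the notation of trial $i$, we have $L_{i-1}=V$ and $L_i=V(ua')\ne\emptyset$. If the trial is ordinary, then $W_i\supseteq V(ua)$. If it is a surprise, then $W_i=V$ by Lemma 4.4. In both cases $|W_i|\ge|L_i|$.

By Theorem 3.2(b), the list $c_1,\dots,c_k$ is $O(gn)$-simple. To produce record $i$, start from $s_0,\Delta_0$ and perform steps $1,\dots,i$, obtaining each symbol from its description. ■

The descriptions just constructed contain the opponent's true state, which player I does not know. This causes no difficulty. Player I only needs a short description to exist, since Lemma 2.3 will then find one.

**Lemma 5.3.** The following **update** can be done in $O(gn)$ squares. Its input is an $S_2$-description of a history, the length of that history, a guide for the next trial, and the length and right last move of that trial. The trial may have been played against any opponent, and a length above $4^n$ is given as $4^n+1$.

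If no state is consistent with all the trials, the update reports this. Otherwise it returns an $S_2$-description of the extended history and a guide for the following trial. A guide for the first trial can be found in the same space.

**Proof.** If the length exceeds $4^n$, or no word begins with $ua'$, then no state is consistent. Otherwise form the new record, and test each state against the old records and the new one.

If some state passes, then the procedure would have produced exactly these records against that state. So they form a history. Lemmas 5.2 and 2.3 give its description.

From the description we can compute the counts $|U(u)|$ and $|V(u)|$, and hence the move that the rule prescribes after $u$. Search for a state $h$ such that the first $4^n$ letters of $w(h)$ obey the rule. One exists by Lemma 4.3. Any such state is a guide, because words that agree in $4^n$ letters are equal. ■

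## 6 Main Results

**Theorem 6.1.** For every game $G$, there are a binary game-playing LBA $\mathcal A_I$ for player I and a constant $A$ with the following property. For each binary game-playing LBA $\mathcal A_{II}$ for player II and each $0<\epsilon\le1$, there is a constant $B$ such that, for every $b$, some initialization of $\mathcal A_I$ of size at most
$$(A/\epsilon)\,b+B$$
makes at most $(1+\epsilon)b+B$ mistakes against every well-defined initialization of $\mathcal A_{II}$ of size at most $b$.

**Proof.** Let $g=\lceil2/\epsilon\rceil$. Let $n$ be the least integer that is at least $g$ and satisfies the requirement of Section 2. Apply the procedure to the automaton $(\rho,\delta_{2^n})$. The initialization contains the parameters, a description of $\mathcal A_{II}$, the first guide, and $O(gn)$ squares of work space.

During a trial, $\mathcal A_I$ plays the word of the guide and counts the moves, stopping the count at $4^n+1$. After a mistake, it performs the update of Lemma 5.3. If the update reports inconsistency, it plays $a_0$ forever. This never happens against the opponents in the theorem.

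This is one fixed algorithm, so one binary LBA carries it out in $O(gn)$ squares. We have $g\le3/\epsilon$, and $n$ is at most $2b$ plus a constant depending on $\mathcal A_{II}$ and $\epsilon$. This gives the size bound.

By Lemma 4.2, the number of mistakes is at most $(1+\epsilon/2)n+\lceil n/\kappa\rceil$. As $b$ grows, this is $(1+\epsilon/2+o(1))b$. Hence it is at most $(1+\epsilon)b+B$ for a suitable $B$. ■

An update may take exponential time. We now spread that work over many moves. The opponent continues to change state meanwhile, but Lemma 2.4 lets us take this into account.

**Theorem 6.2.** For every game $G$, there are a binary game-playing LBA $\mathcal A_I$ for player I and a constant $A$ with the following property. For each binary game-playing LBA $\mathcal A_{II}$ for player II, there is a constant $B$ such that, for every $b$, some initialization of $\mathcal A_I$ of size at most $Ab+B$ does the following against every well-defined initialization of $\mathcal A_{II}$ of size at most $b$.

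1. It makes at most $2^{Ab+B}$ mistakes.
2. If the opponent takes at most $t$ transitions for each move of the play, then $\mathcal A_I$ takes at most $B(t+b)$ transitions for each move.

**Proof.** Let $g=1$, and take $n=b+\lceil\log(b+2)\rceil+n_{\mathcal A_{II}}$. The player keeps a time estimate $\tau$, initially 1, and applies the procedure to the automaton $(\rho,\delta_{\tau,\zeta})$. After each trial it **pauses**, playing $a_0$ for exactly $2^\zeta$ moves. These moves are not part of any trial, since their effect is included in $\delta_{\tau,\zeta}$.

During a pause, the player runs the following background computation.

(i) Perform the update of Lemma 5.3.

(ii) If the update reports inconsistency, double $\tau$, discard the history, and find a first guide for the new automaton. The procedure will start afresh at the end of this pause. (If $\tau$ would exceed $2^n$, play $a_0$ forever.)

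(iii) Follow the new guide through mistake-free play. Find the number of moves after which it first reaches a sink, if it ever does. This number is less than $2^n$.

(iv) Unless the guide is a sink, load it into a copy of the universal LBA simulating $\mathcal A_{II}$.

The corresponding data for the first trial are part of the initialization.

By Lemmas 2.4 and 5.3, the background computation uses $O(n)$ squares, with a constant independent of $\tau$ and $\zeta$. It is deterministic and it halts. On a fixed one-tape machine it therefore takes at most $2^{Cn}$ steps, for an integer $C$ depending only on $G$. Choose $\zeta=Cn$, enlarging $n_{\mathcal A_{II}}$ if necessary so that $\zeta<2^n$. One background step per move then finishes the computation within the pause.

*Memory.* The pause counter has $O(n)$ bits, as do all the other zones of the tape.

*Mistakes.* Call the part of the play with a given value of $\tau$ a **phase**. By Lemma 4.2, a phase has at most $3n+1$ finished trials.

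Suppose the opponent never takes more than $\tau$ transitions for a move during a phase. Then its state at the start of the phase passes all the records, so the phase never ends. This holds in particular when $\tau\ge t$ or $\tau=2^n$. Hence $\tau<2t$ throughout the play, and there are at most $n+1$ phases. The number of mistakes, including those in pauses, is at most
$$(n+1)(3n+1)(1+2^\zeta)=2^{O(n)}.$$

*Time.* A move in a pause requires one background step and one counter increment. A move in a trial requires a counter increment, a comparison with the number found in (iii), and the simulation of one move of the guide.

Because of (iii), the player never simulates the move that takes the guide into a sink. From that point it simply plays $a_0$. Each move that it does simulate takes $\mathcal A_{II}$ at most $\tau<2t$ transitions. By Corollary 3.3 of [St], the simulation is slower by a factor depending only on $\mathcal A_{II}$.

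Keep numbers that are to be compared on parallel tracks, and mark the position of each suspended head. The counting, comparing and travel between zones then take $O(n)$ transitions per move. Coding the tracks in binary costs constant factors in space and time. This proves part 2. ■

If player I may take more tape as needed, no information about the opponent is required in advance.

**Corollary 6.3.** For every game $G$, there is one game-playing Turing machine, started on a blank unbounded tape, with the following property. Against every finite-state strategy $\sigma$ of player II, it uses $O(B_{\mathcal U}(\sigma)+1)$ squares and makes $O(B_{\mathcal U}(\sigma)+1)$ mistakes. The constants depend only on $G$ and $\mathcal U$.

**Proof.** Run the player of Theorem 6.1 with $\mathcal A_{II}=\mathcal U$ and $\epsilon=1$, for $b=1,2,4,\dots$. Pass to the next $b$ whenever inconsistency is reported. By Lemma 4.2, each stage has $O(b)$ mistakes. The opponent can be regarded as a run of $\mathcal U$ of size $B_{\mathcal U}(\sigma)$, so a stage with $b\ge B_{\mathcal U}(\sigma)$ never ends. Sum over the stages. ■

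The bounds of Theorem 6.1 cannot be much improved.

**Proposition 6.4.** Let $G$ be matching pennies.

1. There is a binary LBA such that, for every $b$, every deterministic strategy of player I makes at least $b$ mistakes against one of its well-defined initializations of size $b$.
2. For each binary $\mathcal A_I$, there is a binary $\mathcal A_{II}$ such that every well-defined initialization of $\mathcal A_I$ errs on every move against some well-defined initialization of $\mathcal A_{II}$ of the same size.

**Proof.** For part 1, the machine plays the bits of its tape in order, and then a constant move. Choose each bit to be the opposite of player I's move at that stage. For part 2, $\mathcal A_{II}$ runs the transitions of $\mathcal A_I$ on an identical tape. It plays the opposite of each move so computed, and it supplies its own move as the input to this copy. ■

Stearns also mentions a third kind of defeat, in which player I obtains the best average payoff that the opponent's machine permits. To rule out irreversible early choices, call an opponent **forgiving** if player I can always steer it back to its initial configuration. Even for these opponents, a linear bound would settle the LBA problem.

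**Proposition 6.5.** There is a game with the following property. Suppose some LBA $\mathcal A_I$ has, for each binary $\mathcal A_{II}$ and each $b$, an initialization which obtains the best possible average payoff against every well-defined forgiving initialization of size at most $b$. Suppose its size is linear in $b$, with constants depending on $\mathcal A_{II}$. Then deterministic and nondeterministic linear space are equal.

**Proof.** Player I has the moves 0, 1 and RESTART. Player II has the moves YES and NO. The payoff is 1 if player II plays YES, and 0 otherwise.

Let $M$ be a nondeterministic linear-space machine with binary choices, which stays in any halting configuration it reaches. The opponent holds an input $x$ and a configuration of $M$. It uses the moves 0 and 1 as choices of $M$, returns to its initial configuration on RESTART, and plays YES exactly when $M$ is accepting. It is forgiving and has size $b$ linear in $|x|$. The best average payoff is 1 if $M$ accepts $x$. Otherwise YES is never played.

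To decide whether $M$ accepts $x$, try every initialization of $\mathcal A_I$ within the linear size bound. Simulate its play against this opponent for as many steps as there are joint configurations. Accept if YES ever appears. This takes deterministic linear space. ■

## 7 Conclusions

When complexity is measured in bits, a constant-factor advantage is enough to make the best response to every move of a deterministic opponent from some point on. The stronger player can do this with nearly the fewest mistakes possible. Alternatively, he can do it with a time per move that is linear in the opponent's time and memory. For undiscounted play, the second result answers the closing question of [St] whenever the opponent is itself fast: a linear number of bits is enough.

The two guarantees cannot be expected from a single player. If there are pseudorandom generators secure against polynomial-size circuits, a polynomial-time opponent can play a pseudorandom sequence in matching pennies. No player with polynomial time per move and polynomial memory can then have a polynomial bound on mistakes. Theorem 6.2 shows that such a defense only postpones defeat.

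We have not tried to minimize the coefficient $A$. Proposition 6.4 shows that it must be at least 1 for matching pennies. Since bit complexity is defined up to an additive constant, the least possible coefficient is a meaningful quantity. We do not know whether $(1+o(1))b$ bits suffice.
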